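# The Bit Complexity of Discrete-Time Affine-Quadratic Games with One, Two and Many Followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon affine-quadratic games with rational data, positive semidefinite weights and positive definite own-control weights, with every stage listed in the input. The difficulty of computing a feedback equilibrium depends on how many players move simultaneously. With one leader and one follower, the equilibrium can be computed to any precision in polynomial time. With two Nash players or two followers, approximating one action of the unique equilibrium to within a constant is polynomial-time equivalent to PosSLP, the problem of deciding whether an arithmetic circuit computes a positive integer. For these two cases, a small random perturbation of the control weights gives, with high probability, a game that is solvable in polynomial time. With an unbounded number of players, hardness persists even if all stage matrices are symmetric with eigenvalues at least one. For $n$ a power of two, we also give an $n$-player game in which everybody pays $n$ under open-loop information and at least $2^{2^{n-2}}$ under feedback information.

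## 1 Introduction

Affine-quadratic games are the standard computable model of strategic interaction over time. They appear in

- macroeconomic policy analysis,
- models of oligopoly and resource use,
- the inner loop of solvers for nonlinear games (Fridovich-Keil et al. (2020)).

Hungerländer (2008), building on Başar and Olsder (1999), derives recursions for their Nash and Stackelberg equilibria with arbitrarily many players. He wants equations that a computer can evaluate, and he notes that a second follower brings additional solvability assumptions.

These recursions use polynomially many arithmetic operations. This does not make them efficient, because the length of the numbers can double from stage to stage. Rounding is no obvious remedy, because one move can square the size of a player's cost matrix.

For the convex games of Definition 1, this paper shows that

- if the players move one at a time, costs grow at most exponentially and the feedback equilibrium can be approximated in polynomial time (Subsections 3.1 and 3.2);
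- if at most two players move at a time, the same holds for strongly monotone stage games, and with high probability after a random perturbation (Subsection 3.3);
- if many players move at a time, costs can be doubly exponential, also after such a perturbation (Subsection 3.4);
- approximating a feedback equilibrium is in the worst case equivalent to PosSLP, already for two Nash players or two followers with time-invariant data (Subsection 3.5).

Open-loop equilibria, in contrast, are computable exactly in polynomial time when the simultaneous movers have a unique equilibrium (Section 4).

The closest complexity result known to us is by Etessami and Yannakakis (2010), who prove PosSLP-hardness of approximating a Nash equilibrium of a finite three-player game. For linear-quadratic games, Salizzoni et al. (2025) study the feedback recursion as a dynamical system and observe cycles and non-convergence. We know of no earlier bounds on its bit complexity.

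## 2 Basic Definitions and Basic Insights

This section fixes the games, the solution concepts and the model of computation. It ends with the two inequalities behind all our upper bounds. A prime denotes transposition, and $\|\cdot\|$ is the operator norm.

### 2.1 Game structure

**Definition 1.** An *affine-quadratic game* has players $N=\{1,\dots,n\}$, stages $K=\{1,\dots,T\}$, states $x_k\in\mathbb R^p$, controls $u_k^i\in\mathbb R^{m_i}$, and

$$x_k=A_kx_{k-1}+\sum_jB_k^ju_k^j+s_k,$$

$$L^i=\sum_k\Big[(x_k-\tilde x_k^i)'Q_k^i(x_k-\tilde x_k^i)+\sum_j(u_k^j-\tilde u_k^{ij})'R_k^{ij}(u_k^j-\tilde u_k^{ij})\Big].$$

We assume $Q_k^i\ge0$, $R_k^{ij}\ge0$ and $R_k^{ii}\ge I$. All data, including $x_0$, are rational. The *size* $\ell$ is the length of their binary description, with every stage listed.

Any $R_k^{ii}>0$ can be brought to $R_k^{ii}\ge I$ by multiplying $L^i$ by an integer of polynomial length.

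### 2.2 Solution concepts

**Definition 2.** An *order of moves* is an ordered partition of $N$ into groups. In a *feedback equilibrium* the groups move in this order at every stage. Each group observes the state and the earlier moves of that stage, and plays a Nash equilibrium in anticipation of all later reactions. The *width* is the size of the largest group.

One group gives the feedback Nash equilibrium (Starr and Ho (1969)). The order $(\{1\},\{2,\dots,n\})$ gives the feedback Stackelberg equilibrium with $n-1$ followers (Simaan and Cruz (1973)). Several leaders and longer hierarchies are covered as well.

Dynamic programming takes the following form. Put $\hat x=(x,1)$, and let $\hat x_k'Z_k^i\hat x_k$ be the cost of player $i$ after stage $k$, with $Z_T^i=0$. Let

$$z=(\hat x_{k-1},u_k^1,\dots,u_k^n)\in\mathbb R^d,\qquad d=p+1+\sum_im_i .$$

Then $\hat x_k=F_kz$, and the stage costs are $z'C_k^iz$ with $C_k^i\ge0$. Form

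$$W^i=C_k^i+F_k'Z_k^iF_k. \tag{1}$$

Let $\Gamma$ be the last group. Split $z=(y,u)$ with $u=(u^i)_{i\in\Gamma}$, and let $E_i'$ select the coordinates $u^i$. The first-order conditions $E_i'W^iz=0$, $i\in\Gamma$, read $Hu+H_0y=0$. We call $H$ the *stage matrix*. If it is invertible, then $u=-Py$ with the *gain* $P=H^{-1}H_0$, and every player's matrix becomes

$$W_+^j=\begin{pmatrix}I\\-P\end{pmatrix}'W^j\begin{pmatrix}I\\-P\end{pmatrix}. \tag{2}$$

Eliminating all groups in this way, from last to first, yields $Z_{k-1}^j$.

Until $u^i$ is eliminated, $W^i$ is the sum of player $i$'s own control cost and a positive semidefinite form. Hence the diagonal blocks of $H$ satisfy $H_{ii}\ge I$. The first-order conditions are therefore necessary and sufficient, and the group has a unique equilibrium exactly when $H$ is invertible.

**Definition 3.** The game is *regular* if all stage matrices are invertible. In that case put

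$$\kappa(H)=\frac{\prod_{i\in\Gamma}\det H_{ii}}{(\det H)^2},$$

and let $\kappa$ be the maximum of $1$ and all $\kappa(H)$.

Regularity is the solvability assumption of Theorems 3 and 5 in Hungerländer (2008).

### 2.3 Model of computation

Running times refer to Turing machines. *Computing to $b$ bits* means computing all gains, cost matrices, controls and states with absolute error at most $2^{-b}$.

A *straight-line program* starts from the integer $1$ and repeatedly appends the sum, difference or product of two earlier values.

**Definition 4** (Allender et al. (2009))**.** *PosSLP* asks whether the last value of a given straight-line program is positive.

A rational number can be stored as two such programs, one for its numerator and one for its denominator. Thus an oracle for PosSLP simulates, in polynomial time, every algorithm that uses polynomially many exact arithmetic operations and comparisons. We know of no polynomial algorithm for PosSLP. By Allender et al., one would also solve the sum-of-square-roots problem in polynomial time.

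### 2.4 Some results about determinants

**Lemma 1.** *Let $W=\sum_{j\in N}W^j$ and $W_+=\sum_{j\in N}W_+^j$ in (2). Then*

$$\det(I+P'P+W_+)\le\kappa(H)\det(I+W).$$

PROOF: Put

$$M=I+W,\qquad V=[W^iE_i]_{i\in\Gamma},\qquad S=\begin{pmatrix}I&0\\-P&I\end{pmatrix}.$$

The upper left block of $S'MS$ is $I+P'P+W_+$. The lower block row of $S^{-1}$ is $[P,\ I]=H^{-1}V'$. Jacobi's identity for complementary minors gives

$$\det(I+P'P+W_+)=\det M\cdot\frac{\det(V'M^{-1}V)}{(\det H)^2}.$$

By Fischer's inequality, the determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks. (See Horn and Johnson (2012) for both facts.) Since $0\le W^i\le M$, we have $W^iM^{-1}W^i\le W^i$. So the $i$-th diagonal block of $V'M^{-1}V$ is at most $E_i'W^iE_i=H_{ii}$. ∎

**Lemma 2.** *Let $C,Z\ge0$, where $C$ is $d\times d$, and let $c\ge\max(1+\|C\|,\|F\|^2)$. Then*

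$$\det(I+C+F'ZF)\le c^d\det(I+Z).$$

PROOF: The left side is at most $\det(cI+F'ZF)=c^d\det(I+Z^{1/2}FF'Z^{1/2}/c)$, and $FF'\le cI$. ∎

**Remark 1.** Norms obey no such inequality. If the mover minimizes $(ty+u)^2+u^2$, then another player's cost $t^2u^2$ becomes $t^4y^2/4$. Lemma 1 shows that a single mover can concentrate volume in one direction but cannot create it.

## 3 Games with Feedback Information Pattern

This section starts with a general upper bound and specializes it to widths one and two. It then shows how the bound fails for wider games and proves the hardness results.

### 3.1 Results for games with arbitrarily many players

**Theorem 1.** *Consider a regular game with any order of moves. Let*

- *$c=\max_k\max\big(1+\|\sum_iC_k^i\|,\ \|F_k\|^2\big)$,*
- *$\bar\kappa\ge\kappa$ be a given bound.*

*Then all matrices $Z_k^i$, $W^i$ and $P'P$ in the recursion have norm at most*

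$$D=(c^d\bar\kappa^{\,n})^T.$$

*The feedback equilibrium can be computed to $b$ bits in time polynomial in $\ell$, $b$ and $\log\bar\kappa$.*

PROOF: At $k=T$ we have $\det(I+\sum_iZ_k^i)=1$. By Lemma 2, operation (1) multiplies this determinant by at most $c^d$. By Lemma 1, each of the at most $n$ eliminations of a stage multiplies it by at most $\bar\kappa$. Since $\|X\|\le\det(I+X)$ for $X\ge0$, the norm bound follows.

Consequently $\|H\|,\|H_0\|\le nD$. From $H_{ii}\ge I$ we get $(\det H)^2\ge1/\bar\kappa$, and hence

$$\|H^{-1}\|\le D_1:=(nD)^d\bar\kappa^{1/2}.$$

Suppose that the input matrices of an elimination are changed by at most $\delta\le1/(2nD_1)$. The perturbed matrix $\tilde H$ then has $\|\tilde H^{-1}\|\le2D_1$, and $\tilde H^{-1}-H^{-1}=\tilde H^{-1}(H-\tilde H)H^{-1}$. Therefore $P$ and the $W_+^j$ change by at most $\Lambda\delta$, where $\Lambda\ge2$ is a fixed polynomial in $n,c,D,D_1$. The same estimate holds for (1).

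Now perform each of the at most $(n+1)T$ operations exactly, and round its result to multiples of $2^{-b'}$. By induction, the total error stays below

$$d\,2^{-b'}\Lambda^{(n+1)T},$$

provided this number is at most $1/(2nD_1)$. Thus $b'=b+\mathrm{poly}(\ell,\log\bar\kappa)$ suffices. All stored numbers have polynomial length, so each operation takes polynomial time (Edmonds (1967)).

Controls and states are obtained by applying at most $(n+1)T$ of the matrices $P$ and $F_k$ to $\hat x_0$. They require only polynomially many further digits. ∎

### 3.2 Special case: One leader and one follower

**Corollary 1.** *Every game of width one is regular and has $\kappa=1$. Its feedback equilibrium can be computed to $b$ bits in time polynomial in $\ell$ and $b$. This includes one leader with one follower, and chains of leaders of any length.*

PROOF: Here $H=H_{ii}\ge I$, so $\kappa(H)=1/\det H\le1$. ∎

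### 3.3 Special case: Two simultaneous movers

The next result covers two Nash players, two followers, and two leaders facing two followers. Its second part is a smoothed analysis in the spirit of Spielman and Teng (2004).

**Corollary 2.** *Let the width be at most two.*

1. *If every stage matrix satisfies $H+H'\ge2I$, then $\kappa=1$.*
2. *Let $\sigma,\delta\in(0,1]$ be rational and $M=\lceil Td/\delta\rceil$. Replace each $R_k^{ii}$ by $R_k^{ii}+\rho_k^iI$, with the $\rho_k^i$ independent and uniform on $\{\sigma/M,2\sigma/M,\dots,\sigma\}$. With probability at least $1-\delta$, the perturbed game is regular and has $\kappa\le(2M/\sigma)^d$.*

*The game in 1, and with probability at least $1-\delta$ the perturbed game in 2, can therefore be solved to $b$ bits in time polynomial in $\ell$, $b$ and the lengths of $\sigma$ and $\delta$.*

PROOF: Singleton groups have $\kappa(H)\le1$. For a group $\{1,2\}$ write

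$$\det H=\det H_{11}\det\Sigma,\qquad \Sigma=H_{22}-H_{21}H_{11}^{-1}H_{12}.$$

In case 1, test $H$ on $(-H_{11}^{-1}H_{12}v,\,v)$. This gives $v'\Sigma v\ge|v|^2$, so $|\det\Sigma|\ge1$. Thus $|\det H|\ge\det H_{11}$, and by symmetry $|\det H|\ge\det H_{22}$.

In case 2, suppose that the eliminations made so far were regular. They do not depend on $\rho_k^1$ or $\rho_k^2$. Given all other perturbations, $\det\Sigma$ is a monic polynomial of degree $m_2$ in $\rho_k^2$. Each of its complex roots is closer than $\sigma/(2M)$ to at most one grid point. So, except with probability $m_2/M$,

$$|\det H|\ge(\sigma/2M)^{m_2}\det H_{11}.$$

The same holds with the players interchanged. Multiplying the two bounds gives $\kappa(H)\le(2M/\sigma)^d$. The total failure probability is at most $Td/M\le\delta$. ∎

### 3.4 Escalation in games with many players

With many simultaneous movers, costs can explode although no stage matrix is close to singular. The following examples are Nash games. Adding a leader with zero input matrices turns them into Stackelberg games.

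**Theorem 2.**

1. *Let $n\ge2$ be a power of two, and let $h_0,\dots,h_{n-1}\in\{\pm1\}^n$ be the columns of a Hadamard matrix. Consider the game with scalar controls, $T=n-1$ and*
$$x_k=x_{k-1}+h_k\sum_iu_k^i,\qquad x_0=h_0,\qquad L^i=x_{T,i}^2+\sum_k(u_k^i)^2. \tag{3}$$
*All its stage matrices are symmetric and at least $I$. In the feedback Nash equilibrium the state never moves, and every player pays $t_{n-1}\ge2^{2^{n-2}}$, where $t_0=1$ and $t_{j+1}=t_j+t_j^2$.*

2. *For every $n\ge2$ there is an $n$-player game of size polynomial in $n$, with scalar controls, such that for every choice of the weights $R_k^{ii}\in[1,2]$ the game is regular and some player pays at least $2^{2^{n-1}}$.*

PROOF OF 1: We show that, including the terminal cost, player $i$ values $x_k$ at $t_{T-k}(D_kx_k)_i^2$. Here $D_k$ is diagonal in the basis $h_0,\dots,h_{n-1}$, and $D_kh_j=h_j$ for $j\le k$.

**Basis:** Take $D_T=I$.

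**Inductive step:** Put $t=t_{T-k}$. The first-order conditions are

$$u_k^i=-t\,h_{k,i}(D_kx_k)_i .$$

The stage matrix is $I+t\mathbf 1\mathbf 1'$. Summing over $i$ gives $x_k=(I+th_kh_k')^{-1}x_{k-1}$. Player $i$ pays $(t+t^2)(D_kx_k)_i^2$, so $D_{k-1}=D_k(I+th_kh_k')^{-1}$ has the required form.

Finally, $h_0$ is orthogonal to all other $h_k$, so $x_k=h_0$ throughout. ∎

PROOF OF 2: Take $p=n$, $T=n-1$, $A_k=I$ and $x_0=e_n$. The only state costs are the terminal costs $16^{n+1-i}x_{T,i}^2$. Put $v_j=e_j+\dots+e_n$. At stage $n-j$, the players $i\ge j$ have input vector $v_j$ and the others have input vector $0$.

We show for $j=1,\dots,n$ that each player $i\ge j$ values $x_{n-j}=x$ at $t_i(x_i-\varphi(x))^2$, where

- $\varphi$ is linear, with nonnegative coefficients of sum at most $1$;
- $\nu:=1-\varphi(v_j)\ge1/2$;
- $t_i\ge16t_{i+1}$ for $j\le i<n$, and $t_n\ge8\cdot2^{2^{j-1}}$.

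**Basis:** For $j=1$ take $\varphi=0$.

**Inductive step:** Let $r_i\in[1,2]$ be the control weights at stage $n-j$. For $i\ge j$ put

$$g_i=t_i\nu^2/r_i,\qquad w_i=g_i\Big/\Big(1+\sum_{l\ge j}g_l\Big).$$

The conditions $r_iu^i=-t_i\nu(x_i-\varphi(x))$ have a unique solution. Substituting it gives

$$t_i^+=t_i+t_i^2\nu^2/r_i,\qquad \varphi^+(y)=\Big(1-\sum_{l\ge j}w_l\Big)\varphi(y)+\sum_{l\ge j}w_ly_l .$$

The first property persists. Since $t_j\ge256$,

$$g_j-\sum_{l>j}g_l\ge t_j\nu^2\Big(\frac12-\frac1{15}\Big)>1 .$$

Hence $1-\varphi^+(v_{j+1})\ge w_j\ge1/2$. The third property follows from $t_i^2/8\le t_i^+\le2t_i^2$.

For $j=n$ we have $x_0=v_n$, so player $n$ pays $t_n\nu^2\ge2^{2^{n-1}}$. ∎

**Remark 2.** With eight players, (3) costs each of them more than $10^{26}$, while collective inaction would cost $1$. By part 2, Corollary 2.2 cannot extend to unbounded width: the perturbed answer has exponentially many digits.

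### 3.5 Hardness results

Let FIRST ACTION be the following problem. We are given a regular game and one coordinate of a first-stage equilibrium control. This coordinate is promised to lie in $[\tfrac12,3]$ or in $[-3,-\tfrac12]$, and we must decide which.

**Theorem 3.**

1. *With an oracle for PosSLP, one can in polynomial time decide regularity and compare any gain, control or cost of a regular game with a given rational number.*
2. *FIRST ACTION is PosSLP-hard for feedback Nash games with two players and for feedback Stackelberg games with two followers. This holds even if*
   - *the data are time-invariant and have no affine terms,*
   - *$Q^i>0$, $R^{ii}=I$ and $R^{ij}=0$ for $j\ne i$,*
   - *all gains and cost matrices $Z_k^i$ are bounded by an absolute constant.*
3. *If the number of players is part of the input, FIRST ACTION is PosSLP-hard for both solution concepts even if every stage matrix is symmetric and at least $I$.*
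4. *With one leader and one follower, deciding the exact sign of a coordinate of the leader's first control is PosSLP-hard.*

Part 1 follows from Subsections 2.2 and 2.3. For the other parts, we let the recursion evaluate a straight-line program in the leading Taylor coefficient with respect to a tiny parameter. Doubly exponentially small scales and Taylor expansions are used in a related way by Miltzow and Schmiermann (2021) for constraint satisfaction problems.

The games below have $R^{ii}=I$, no cross weights and no affine terms. Dimensions may vary with the stage; padding with zeros, or Lemma 5, makes them constant. A part $\xi$ of the state is called the *register*. We write the cost of player $i\in\{1,2\}$ after a stage as

$$16\,\xi'(I+\Delta^i)\xi .$$

The recursion runs backward. We therefore call the pair $(\Delta^1,\Delta^2)$ after a stage its *input*, and the pair before it its *output*.

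**Lemma 3.** *Let $\{i,j\}=\{1,2\}$ and $\|F\|,\|G\|,\|C\|\le1/8$. There is a stage, called a step, with positive definite state weights, in which only player $i$ has a nonzero input matrix. It maps the register $y$ to $\xi=Fy+Gu$. Its equilibrium control is $u=-Py$, and with $\Phi=F-GP$,*

$$
\begin{aligned}
P&=(I+G'\Delta^iG)^{-1}G'\Delta^iF,\\
\Delta_+^i&=P'P+\Phi'\Delta^i\Phi,\\
\Delta_+^j&=P'P+\Phi'\Delta^j\Phi-C'P-P'C .
\end{aligned}\tag{4}
$$

*For complex inputs of norm at most $1$, these formulas give $\|P\|\le1/63$ and outputs of norm at most $1$.*

PROOF: Let the new state consist of $\xi$ and copies of $y$ and $u$, which the next stage discards. Give the players the state costs

$$
\begin{aligned}
i:&\quad |\xi|^2+16|y|^2+15|u|^2-17|Fy+Gu|^2,\\
j:&\quad |\xi|^2+16\big(|y|^2+|u|^2+2u'Cy\big)-17|Fy+Gu|^2 .
\end{aligned}
$$

They are positive definite, because $|Fy+Gu|^2\le(|y|^2+|u|^2)/32$. Adding the control cost and the later costs, and dividing by $16$, gives

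$$|y|^2+|u|^2+\xi'\Delta^i\xi\qquad\text{and}\qquad|y|^2+|u|^2+2u'Cy+\xi'\Delta^j\xi .$$

This proves (4). For inputs of norm at most $1$ we get $\|P\|\le1/63$ and $\|\Phi\|\le1/7$. The outputs then have norm at most $63^{-2}+7^{-2}+2/504<1$. ∎

Now let the input depend analytically on a parameter $\lambda$, and put $J(Y)=\begin{pmatrix}0&Y\\Y'&0\end{pmatrix}$.

**Definition 5.** On a register $(v,w)$, the pair *stores $Y$ with order $e\ge1$ and factor $\gamma>0$* if

$$\Delta^1=\gamma\lambda^eJ(Y)+O(\lambda^{e+1}),\qquad\Delta^2=O(\lambda^{e+1}),$$

and the blocks $\Delta^1_{ww}$ and $\Delta^2_{ww}$ vanish identically.

**Lemma 4.**

1. *(Transfer.) Let $\Delta^1=\lambda^eX+O(\lambda^{e+1})$ and $\Delta^2=O(\lambda^e)$ with $e\ge1$, and let $\|U\|,\|V\|\le1/8$. Two steps produce a pair that stores $U'XV$ with order $e$ and factor $8^{-4}$.*
2. *(Squaring.) Let the pair store $Y$ with order $e$ and factor $\gamma$. One step of player 1, with gain $P=(64I+\Delta_{vv}^1)^{-1}\Delta_{vw}^1$, produces*
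$$\Delta_+^1=-(\gamma/64)^2\lambda^{2e}Y'Y+O(\lambda^{2e+1}),\qquad \Delta_+^2=(\gamma/64)^2\lambda^{2e}Y'Y+O(\lambda^{2e+1}).$$

PROOF: We use the following identity. Under the substitution $(v,w)=(-Py/8,\ y/8)$, a form $\Delta$ becomes

$$\big(P'\Delta_{vv}P-P'\Delta_{vw}-\Delta_{wv}P+\Delta_{ww}\big)/64. \tag{5}$$

For 1, first apply a step of player 1 with $y=(v,w)$, $\xi=Vv+Uu$ and $Cy=w/8$. Its gain is $[P_0,\ 0]$ with $P_0=\lambda^eU'XV+O(\lambda^{e+1})$. By (4), both outputs are $O(\lambda^e)$, both have zero $ww$-block, and $\Delta^2_{vw}=-P_0'/8$.

Next apply a step of player 2 with $y=(\bar v,\bar w)$, $(v,w)=(u/8,\bar v/8)$ and $Cy=\bar w/8$. Its gain is $[P_1,\ 0]$ with

$$P_1=-8^{-3}\lambda^e(U'XV)'+O(\lambda^{e+1}).$$

By (5), both $\bar v\bar v$-blocks are $O(\lambda^{2e})$. Both $\bar w\bar w$-blocks vanish. The $\bar v\bar w$-block is $-P_1'/8$ for player 1 and zero for player 2. This proves 1.

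For 2, take $(v,w)=(u/8,y/8)$ and $C=0$. Then $P=(\gamma/64)\lambda^eY+O(\lambda^{e+1})$. Up to $O(\lambda^{2e+1})$, expression (5) equals $-2P'P$ for player 1 and $0$ for player 2. Now use (4). ∎

**Proposition 1.** *Let a straight-line program compute nonzero integers $\alpha$ and $\beta$. In polynomial time one can construct a sequence of steps, a terminal cost and a polynomially bounded integer $q$ with the following property. The output, on a register $(v,w_1,w_2)\in\mathbb R^3$, satisfies*

$$\|\Delta^1-\tau J\big((\alpha,-\beta)\big)\|\le\frac\tau{1000},\qquad\|\Delta^2\|\le\frac\tau{1000}, \tag{6}$$

*for some $\tau$ with $2^{-2^q}\le\tau\le2$.*

PROOF: **Arithmetic.** Start with the scalar input $(\lambda,\theta\lambda)$, where $|\theta|\le2$. A transfer with $U=V=1/8$ stores the number $1$ with order $1$ and factor $8^{-6}$. In later transfers we divide $U$ and $V$ by powers of two to meet the norm bound. This only changes the factor.

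Suppose that $\operatorname{diag}(a)$ is stored. Three operations on the vector $a$ are available.

- *Duplication.* Interchanging the block columns of $J(\operatorname{diag}a)$ gives $\operatorname{diag}(a,a)$. This is a transfer.
- *Signed sums over disjoint sets of entries.* If entry $h$ belongs to sum $g$, let $U_{0,hg}$ be its sign and let $V_{0,hg}=1$. Let all other entries be zero. Then $U_0'\operatorname{diag}(a)V_0$ is diagonal and contains the sums. This is a transfer applied to the upper right block of $J(\operatorname{diag}a)$.
- *Entrywise squaring.* Use Lemma 4.2, followed by a transfer with $U=-V=I/8$.

Logarithmically many duplications, followed by signed sums, realize any linear map with small integer coefficients.

We maintain the vector $(a_0,a_1,\dots,a_j)$ of the values computed so far, where $a_0=1$. Additions and subtractions are linear maps. For a multiplication, the identity $4ab=(a+b)^2-(a-b)^2$ lets us form

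$$4(a_0a_0,\ a_0a_1,\dots,a_0a_j,\ a_ga_h)=4(a_0,\dots,a_j,\ a_ga_h)$$

with one entrywise squaring between two linear maps. The $4$ is absorbed into the factor. Final transfers store the row $(\alpha,-\beta)$.

The dimensions and the number of steps are polynomial. We include at least one multiplication, so the final order $e$ is even. Each operation at most doubles the order, and at worst squares the factor and divides it by a polynomial. Hence

$$e\le2^\mu,\qquad\gamma\ge2^{-2^\mu}$$

for an explicit, polynomially bounded integer $\mu$.

**Error bound.** By Lemma 3, every output is analytic and of norm at most $1$ for complex $|\lambda|\le1/2$. By Cauchy's estimate, its $j$-th Taylor coefficient has norm at most $2^j$. For $|\lambda|\le1/4$, the remainder after order $e$ is thus at most

$$2^{e+2}|\lambda|^{e+1}. \tag{7}$$

If $\lambda$ is real and $0<|\lambda|\le2^{-2^{\mu+5}}$, then (7) is less than $\tau/1000$ for $\tau=\gamma\lambda^e$. This gives (6). The bound $\tau\le2$ follows from $\|\Delta^1\|\le1$.

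**Producing the small parameter.** Apply the initial transfer and one squaring step to $(\lambda,\theta\lambda)$. The result is $8^{-16}(-\lambda^2,\lambda^2)$, with errors at most $16|\lambda|^3$ by (7). For real $\lambda$ with $0<|\lambda|\le8^{-18}$, it therefore has the form $(\lambda_+,\theta_+\lambda_+)$, where

$$|\theta_+|\le2,\qquad \tfrac12\,8^{-16}\lambda^2\le|\lambda_+|\le\lambda^2 .$$

Add to the last stage the terminal costs that correspond to the pair $(8^{-18},0)$, and perform $\mu+5$ such rounds before the arithmetic. They deliver a parameter with

$$2^{-2^{\mu+12}}\le|\lambda|\le2^{-2^{\mu+5}} .$$

So $q=2\mu+13$ has the required property. ∎

**Lemma 5.** *Consider a game without affine terms or cross weights and with $R^{ii}=I$. Suppose that it is regular when cut off after any stage. Then its first-stage equilibrium controls occur among those of a regular time-invariant game of polynomial size with the same horizon. Positive definiteness of the state weights is preserved.*

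PROOF: Use the state $(X_0,\dots,X_T)$, the controls $(u^{i,1},\dots,u^{i,T})$ and the dynamics

$$X_0^+=0,\qquad X_k^+=A_kX_{k-1}+\sum_iB_k^iu^{i,k}.$$

Take $Q^i=\operatorname{diag}(I,Q_1^i,\dots,Q_T^i)$ and the initial state $(x_0,0,\dots,0)$. By backward induction, the cost matrices are block diagonal. With $r$ stages remaining, block $k$ is the matrix $Z_k^i$ of the original game cut off after stage $\min(k+r,T)$. The stage matrices and gains split in the same way. At the first stage, $u^{i,1}$ is therefore the original first control. ∎

PROOF OF THEOREM 3.2–3.4: Let a program of length $s\ge1$ compute $a$. Then $b_0=2a-1$ satisfies $1\le|b_0|\le2^{2^{s+1}}$, and $b_0>0$ exactly when $a>0$.

We normalize $b_0$ by the scaled Newton iteration for the sign function (cf. Higham (2008)):

$$b_{j+1}=\frac{b_j^2+r_j^2}{2r_jb_j},\qquad r_j=2^{2^{s-j}},\qquad j=0,\dots,s .$$

This preserves the sign and maps $|b_j|\in[1,r_j^2]$ to $|b_{j+1}|\in[1,r_j]$. Keeping numerators and denominators separately gives a program for nonzero integers $\alpha,\beta$ with

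$$\beta/\alpha\in[1,2]\ \text{ if }a>0,\qquad\beta/\alpha\in[-2,-1]\ \text{ otherwise.}$$

Apply Proposition 1 to this program. It remains to put suitable stages in front.

**Part 2.** Add a first stage with a scalar initial state $y$ and scalar controls $u^1,u^2$. It sets the register to $z/8$, where $z=(u^1,u^2,y)$, and both players pay the squared norm of the register at this stage. It also creates a state component $\omega=(u^1,u^2)$, which is carried unchanged to the end.

Both players pay $|\omega|^2/T$ at every stage. At stage $T$, player 1 pays in addition $(\omega_1-\chi\omega_2)^2$, and player 2 pays $(\omega_2-\chi\omega_1)^2$, where $\chi=3+17/64$. The first-order conditions at stage 1 are then

$$\chi(u^1-u^2)+\tfrac14(\Delta^1z)_1=0,\qquad\chi(u^2-u^1)+\tfrac14(\Delta^2z)_2=0 .$$

Add the two equations and use (6) and $|\alpha|\ge1$. Then use the second equation alone. This yields

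$$\Big|u^2-\frac\beta\alpha y\Big|\le\frac{|z|}{500},\qquad|u^1-u^2|\le\frac{|z|}{500}.$$

For $y=0$ it follows that $z=0$, so the stage matrix is invertible. For $y=1$ it follows that $|z|<4$, so $u^1$ lies within $0.02$ of $\beta/\alpha$. All later stages have only one effective mover and are regular.

Now cut the game off after a stage $k<T$. The steps then start from $\Delta^1=\Delta^2=-I$, and their outputs have norm at most $1$ by Lemma 3. The additional costs of stage $T$ are absent. So the first stage matrix is $(1+17/64+k/T)I$ plus a matrix of norm at most $\sqrt2/4$, and it is invertible.

Lemma 5 therefore applies. The same estimates bound all gains and cost matrices by an absolute constant. For the Stackelberg version, add a leader with zero input matrix and identity state weight.

**Part 3.** Add the $n'$ players of game (3), where $n'$ is the least power of two with $n'\ge q+8$. They weigh only the state of (3), and players 1 and 2 do not weigh that state.

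At stage 1, one of the new players chooses a scalar $u$, and the register becomes $y=(u,x_0)$ with $x_0=1$. Stage 2 is the squaring step of Lemma 4.2. Its control $-Py$ also sets the state of game (3) to $-(Py)h_0$. The steps of Proposition 1 follow, and then the stages of (3).

Every stage matrix is symmetric and at least $I$, because each stage either has one effective mover or is a stage of (3). By Theorem 2.1, the first mover minimizes

$$u^2+t(P_1u+P_2)^2,\qquad t=t_{n'-1}.$$

Hence

$$u=-\frac{P_2}{P_1}\cdot\frac{tP_1^2}{1+tP_1^2}.$$

By (6), $-P_2/P_1$ lies within $0.01$ of $\beta/\alpha$, and $|P_1|\ge\tau/66$. The choice of $n'$ gives $tP_1^2\ge100$. So $u$ lies within $0.04$ of $\beta/\alpha$. A leader without influence can again be added.

**Part 4.** Use Proposition 1 with $\alpha=1$ and $\beta=2a-1$. Put a squaring step in front, with initial register $(0,1)$, and let player 1 be the leader. His first control is $-P_2$. By (6), it has the sign of $\beta$. ∎

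**Remark 3.** Part 4 is consistent with Corollary 1, because the control in question is doubly exponentially small. Parts 2 and 3 give two ways in which simultaneous moves magnify such a number: a nearly singular stage matrix, or the escalation of Theorem 2. Lemma 1 rules out both when the players move one at a time.

## 4 Games with Open-Loop Information Pattern

Under open-loop information, each player chooses a whole control sequence at once. The following standard observation is included for comparison.

**Proposition 2.** *One can decide in polynomial time whether the open-loop Nash equilibrium exists and is unique, and if so compute it exactly. The open-loop Stackelberg equilibrium with any number of followers can be computed exactly in polynomial time, provided the followers' reaction is unique.*

PROOF: The states are affine in the stacked controls. The coefficients are built from products of at most $T$ data matrices and have polynomial length. Each cost is strictly convex in the player's own sequence. So the Nash equilibria are the solutions of one rational linear system of polynomial size.

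In the Stackelberg game, the corresponding system for the followers gives their affine reaction. Substituting it leaves the leader a strictly convex quadratic problem, which is a second such system. Both are solvable in polynomial time (Edmonds (1967)). ∎

**Corollary 3.** *Game (3) has a unique open-loop Nash equilibrium, in which every player pays $n$.*

PROOF: The first-order conditions $u_k^i=-h_{k,i}x_{T,i}$ give $(I+\sum_{k\ge1}h_kh_k')x_T=h_0$. Hence $x_T=h_0$ and $L^i=1+T=n$. ∎

**Remark 4.** Başar and Zhu (2011) compare feedback and open-loop costs in scalar differential games under the name *price of information*. By Theorem 2.1 and Corollary 3, in discrete time and with a vector state this ratio can be at least $2^{2^{n-2}}/n$.

## 5 Conclusion

For convex affine-quadratic games, the step from one follower to two changes the complexity of the feedback equilibrium. With one follower it can always be approximated in polynomial time. With two, a polynomial algorithm for the regular games, even one returning a single correct bit of a bounded action, exists if and only if PosSLP is solvable in polynomial time. With many followers, the equilibrium costs can be too large to write down in fixed-point notation.

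The hardness results concern the distance to the exact equilibrium. They do not address strategies that are merely approximate best responses. We also leave open whether Corollary 2 extends to every fixed width of three or more.

## References

Allender, E., Bürgisser, P., Kjeldgaard-Pedersen, J., and Miltersen, P. B. (2009). On the complexity of numerical analysis. *SIAM J. Comput.* 38, 1987–2006.

Başar, T., and Olsder, G. J. (1999). *Dynamic Noncooperative Game Theory*, 2nd ed. SIAM.

Başar, T., and Zhu, Q. (2011). Prices of anarchy, information, and cooperation in differential games. *Dyn. Games Appl.* 1, 50–73.

Edmonds, J. (1967). Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards* 71B, 241–245.

Etessami, K., and Yannakakis, M. (2010). On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* 39, 2531–2597.

Fridovich-Keil, D., Ratner, E., Peters, L., Dragan, A. D., and Tomlin, C. J. (2020). Efficient iterative linear-quadratic approximations for nonlinear multi-player general-sum differential games. *Proc. ICRA*, 1475–1481.

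Higham, N. J. (2008). *Functions of Matrices*. SIAM.

Horn, R. A., and Johnson, C. R. (2012). *Matrix Analysis*, 2nd ed. Cambridge University Press.

Hungerländer, P. (2008). *Discrete-Time Dynamic Noncooperative Game Theory*. Diploma thesis, Alpen-Adria-Universität Klagenfurt. arXiv:1409.5225.

Miltzow, T., and Schmiermann, R. F. (2021). On classifying continuous constraint satisfaction problems. *Proc. FOCS*.

Salizzoni, G., Hall, S., and Kamgarpour, M. (2025). Bridging finite and infinite-horizon Nash equilibria in linear quadratic games. arXiv:2508.20675.

Simaan, M., and Cruz, J. B. (1973). Additional aspects of the Stackelberg strategy in nonzero-sum games. *J. Optim. Theory Appl.* 11, 613–626.

Spielman, D. A., and Teng, S.-H. (2004). Smoothed analysis of algorithms. *J. ACM* 51, 385–463.

Starr, A. W., and Ho, Y. C. (1969). Nonzero-sum differential games. *J. Optim. Theory Appl.* 3, 184–206.
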